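# Tight Lower Bounds for Anchor Sampling in Federated Learning, and a Speedup from Negative Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Anchor sampling handles partial client participation by letting some participants refresh cached gradients while the others move the model. The resulting algorithm, FedAMD, solves non-convex problems in $O(M/(A\epsilon))$ rounds when $A$ of $M$ clients participate. We ask how far tuning can improve this rate. First, we prove that it is tight up to a constant for the sequential and constant probability settings, even with identical clients and exact gradients. Second, we extend the lower bound, up to logarithms, to every predetermined sequence of nonnegative server learning rates, under a mild condition on the anchor probabilities. In particular, no such sequence makes SAG polynomially cheaper than gradient descent on non-convex sums. Third, we show that the sign condition is necessary. With a negative learning rate in every other round and no other change, FedAMD needs only $O((1+M^{2/3}/A)/\epsilon)$ rounds.

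## 1. Introduction

Federated learning (FL) trains one model on data held by many clients, only a few of which are available in each round. A common way to represent the absent clients is to cache their latest gradients. FedAMD (Wu et al., 2023) does so by splitting the participants into anchors, which refresh the cache, and miners, which take local steps guided by its average. Its design allows any sequence $\{p_t\}$ of anchor probabilities. Its authors analyze two such sequences and obtain $O(M/(A\epsilon))$ rounds for both.

However, an upper bound does not tell us whether the factor $M/A$ comes from the algorithm, the tuning, or the proof. General oracle lower bounds force only $\sqrt M/A$ (Peng et al., 2026). The analysis also uses steps that are $M/A$ times shorter than those of gradient descent, and irregular schedules with long steps are known to accelerate other methods.

This paper shows that, for predetermined schedules, the answer depends on the sign of the server learning rate.

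| Setting of FedAMD | Upper bound | Lower bound |
|---|---|---|
| Sequential, period $\tau$ | $\frac{M\tau}{A\epsilon}$ (Wu et al.) | $\frac{M\tau}{A\epsilon}$ (Corollary 4.4) |
| Constant, $p^A\le 2/3$ | $\frac{M}{Ap\epsilon}$ (Wu et al.) | $\frac{M}{Ap\epsilon}$ (Corollary 4.4) |
| Arbitrary nonnegative rates | $\frac{M}{A\epsilon}$ (Wu et al.) | $\frac{M}{A\epsilon}$ up to logarithms (Theorem 4.5) |
| Rates of both signs, $K=1$ | $\big(1+\frac{M^{2/3}}{A}\big)\frac1\epsilon$ (Theorem 4.7) | $\frac{\sqrt M}{A\epsilon}$ (from Peng et al.) |

*Table 1. Rounds needed for an expected squared gradient norm of at most $\epsilon$, for small $\epsilon$. Smoothness and initial gap are treated as constants. Section 4 gives the conditions.*

**Contributions.**

- **For the published settings**, we match the known rates, including their dependence on $p$ and $\tau$.
- **For arbitrary nonnegative learning rates**, we prove that $\tilde\Omega(M/\epsilon)$ anchor computations are necessary. The rates may be non-monotone and far above the usual stability threshold, and miners may take any number of local steps.
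- **For signed learning rates**, we give a schedule of period two that beats this lower bound by a factor of up to $M^{1/3}$, ignoring logarithms.

## 2. Related Work

**Cached Gradients.** SAG (Le Roux et al., 2012) moves along the average of a gradient table. SAGA (Defazio et al., 2014) removes the bias of this direction and has non-convex complexity $O(M+M^{2/3}/\epsilon)$ (Reddi et al., 2016). Our upper bound follows the analysis of SAGA. What is new there is that a schedule alone turns FedAMD into that method.

**Lower Bounds.** Peng et al. (2026) show that any algorithm needs $\Omega(M+\sqrt M/\epsilon)$ gradients of individually smooth components. This is attained by other algorithms, so a larger bound must use the structure of FedAMD. Algorithm-specific bounds are known for SGD (Drori & Shamir, 2020) and for SCAFFOLD with a constant step size (Tovmasyan et al., 2026). Like Drori and Shamir, we fit the objective to the given schedule. The cache behaves like heavy-ball momentum, for which Goujaud et al. (2023) construct cycles under constant parameters. To our knowledge, no earlier bound gives a factor linear in $M$ for a cached-gradient method with arbitrary nonnegative step sizes.

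**Step-Size Schedules.** Long steps accelerate gradient descent on convex objectives (Altschuler & Parrilo, 2023). Negative steps make gradient descent-ascent converge (Shugart & Altschuler, 2025). We obtain a separation by sign for a minimization problem.

**Spectral Averaging.** Lemma A.4 adapts a classical argument for Weyl functions of strings and Schrödinger operators (Kac & Krein, 1974; Carmona, 1983).

## 3. FedAMD with Time-Varying Learning Rates

**Problem Formulation.** We minimize $F=\frac1M\sum_{i\in[M]}F_i$ from a point $x_0$ with $F(x_0)-F_*\le\Delta$.

**Algorithm Description.** We use Algorithm 1 of Wu et al. (2023) and let the server rate $\eta_{s,t}$ depend on the round. The cache starts with each client's gradient $v_0^{(i)}$ at $x_0$, and $\tilde g_t=\frac1M\sum_iv_t^{(i)}$. Round $t$ draws $A$ clients uniformly without replacement. Each becomes an anchor independently with probability $p_t$, and a miner otherwise.

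**Anchor group.** Each client $i$ in the anchor set $B_t$ replaces its cache entry by a gradient at $x_t$ computed from $b$ samples.

**Miner group.** Each miner takes $K$ local steps from $x_{t,0}^{(i)}=x_t$. With exact gradients, they are
$$x^{(i)}_{t,k+1}=x^{(i)}_{t,k}-\eta_l\big(\tilde g_t+\nabla F_i(x^{(i)}_{t,k})-\nabla F_i(x_t)\big).$$
The first step is $-\eta_l\tilde g_t$ even when gradients are noisy.

**Server.** Let $\chi_t$ indicate that round $t$ has a miner. If $\chi_t=1$, the server adds $\eta_{s,t}$ times the miners' average displacement to $x_t$. Otherwise $x_{t+1}=x_t$.

We write
$$\gamma_t=\eta_{s,t}\eta_lK,\qquad \alpha_t=\frac{Ap_t}{M},\qquad \Theta_{j,k}=\sum_{j\le t<k}\alpha_t .$$
Thus $M\Theta_{0,T}$ is the expected number of anchor computations. A *schedule* is a deterministic sequence $(p_t,\gamma_t)_{t<T}$. It may depend on $M,A,T$ and all problem constants.

**Previous Algorithms as Special Cases.** With $K=1$ and $\{p_t\}=\{1,0,1,0,\dots\}$, the method is minibatch SAG with an exactly initialized table.

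## 4. Theoretical Analysis

We bound $\min_{t\le T}\mathbb E\|\nabla F(x_t)\|^2$ from below. This covers every output index chosen independently of the run, including the uniform one used in the known upper bounds. The letters $c,C$ denote positive universal constants that may change between lines.

**Assumption 4.1 (L-smooth).** Every $\nabla F_i$ is $L$-Lipschitz.

**Assumption 4.2 (Bounded Noise).** Batches are drawn independently, and a gradient computed from $b$ samples is unbiased with variance at most $\sigma^2/b$.

**Remark.** The lower bounds use identical clients and noiseless samples, so all three assumptions of Wu et al. hold. We require $\eta_lKL\le1$, as all of their theorems do. For larger $\eta_l$, the bounds hold with $1/(\eta_lK)$ in place of $L$.

### 4.1. Sequential and Constant Probability Settings

Call a schedule *balanced* if $0\le\gamma_tL\le1$ for all $t$ and, for some $\rho\in[0,M^2]$,
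$$\Big|\sum_{j\le t<k}\big((1-p_t^A)\gamma_tL-\rho\alpha_t\big)\Big|\le1\qquad\text{for all }j\le k\le T.$$
In words, model updates and cache refreshes occur in a steady proportion. The next theorem is proved in Appendix C.

**Theorem 4.3.** *Let $A\le M/32$, $K\ge1$ and $0<\eta_lKL\le1$. For every balanced schedule there is an instance with identical $L$-smooth clients, $\sigma=0$ and gap at most $\Delta$ on which*
$$\min_{t\le T}\mathbb E\|\nabla F(x_t)\|^2\ge\frac{cL\Delta}{1+\Theta_{0,T}}.$$

**Corollary 4.4.** *In this setting, let $\gamma_t=\gamma\ge0$ and $\epsilon\le cL\Delta$. Reaching accuracy $\epsilon$ on all instances requires*

- *$T=\Omega\big(\frac{ML\Delta}{Ap\epsilon}\big)$ if $p_t=p\ge1/M$ and $\gamma L\le1$;*
- *$T=\Omega\big(\frac{M\tau L\Delta}{A\epsilon}\big)$ if $p_t=\mathbf 1\{\tau\mid t\}$ with $\tau\ge2$ and $(\tau-1)\gamma L\le1$.*

These schedules are balanced with $\rho=(1-p^A)\gamma LM/(Ap)$ and $\rho=(\tau-1)\gamma LM/A$, respectively.

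**Comparison with the known upper bounds.** The corollary matches Theorem 4.6 of Wu et al., and their Theorem 4.8 when $p^A\le2/3$. The latter range contains their recommended probability.

### 4.2. Arbitrary Nonnegative Learning Rates

Call $\{p_t\}$ *reliable* if every nonzero $p_t$ is at least $1/A$ and
$$\sum_{t:\,p_t<1}p_t^A\le\frac18 .$$
The second condition says that the intended model updates are likely to take place. Every $\{0,1\}$-valued sequence is reliable, and values in $[1/A,\,1-\ln(8T)/A]$ may be used as well. The next theorem is proved in Appendix D.

**Theorem 4.5.** *Let $A\le M/32$, $K\ge1$ and $0<\eta_lKL\le1$. For every reliable $\{p_t\}$ and every sequence $\gamma_t\ge0$, there is an instance with identical $L$-smooth clients, $\sigma=0$ and gap at most $\Delta$ on which*
$$\min_{t\le T}\mathbb E\|\nabla F(x_t)\|^2\ge\frac{cL\Delta}{(1+\Theta_{0,T})\,\log M\,\log\big(2+L\sum_t\gamma_t\big)}.$$

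**Corollary 4.6.** *For $M\ge32$ and any predetermined step sizes $\gamma_t\ge0$, there is an instance on which each of the first $T$ iterates of exactly initialized SAG has expected squared gradient norm at least*
$$\frac{cL\Delta}{(1+T/M)\,\log M\,\log(2+L\sum_t\gamma_t)}.$$

**Discussion on the construction.** The cache average acts as a momentum that decays at rate $\alpha_t$. Our instance is a sum of independent blocks. Each block slides down a ramp at a chosen time and passes its momentum to a family of quadratic oscillators. With nonnegative steps, a schedule can calm those oscillators in only two ways. It can refresh a constant fraction of the cache. Or it can *pause*, meaning that it refreshes many entries while barely moving. A pause, however, gives a larger momentum to any block that is on its ramp at that time. There are only $O(\log M)$ sizes of pause, so a few blocks suffice for each pass over the cache.

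**Comparison with FedAvg.** On these instances, FedAvg with one local step is gradient descent and needs $O(L\Delta/\epsilon)$ rounds. The factor $M/A$ is therefore caused by the cache itself.

### 4.3. Signed Learning Rates

Let $K=1$ and $\alpha=A/(2M)$, and set
$$p_{2k}=\tfrac12,\quad\gamma_{2k}=-\frac{\gamma(1-\alpha)}{\alpha(1-2^{-A})},\qquad p_{2k+1}=0,\quad\gamma_{2k+1}=\frac\gamma\alpha. \tag{1}$$
In an even round, the miners move backwards along the old cache while the anchors refresh it. The next round moves forwards along the new cache. The two long steps almost cancel, and what remains is an unbiased gradient step. The next theorem is proved in Appendix E.

**Theorem 4.7.** *Suppose that Assumptions 4.1 and 4.2 hold, $M\ge4$ and $A\ge2\log_2M$. Let $\gamma=\frac1{12L}\min\{1,\frac{A}{2M^{2/3}}\}$. After $T=2n$ rounds of schedule (1),*
$$\frac1n\sum_{k<n}\mathbb E\|\nabla F(x_{2k})\|^2\le\frac{4\Delta}{\gamma T}+\frac{52L\gamma\sigma^2}{Ab}.$$
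*If also $\sigma=0$ and the PL condition $\|\nabla F\|^2\ge2\mu(F-F_*)$ holds, then*
$$\mathbb EF(x_T)-F_*\le\big(1-\min\{\mu\gamma,\tfrac A{8M}\}\big)^n\Delta.$$

**Remark.** With $b\ge9\sigma^2/(\epsilon\max\{A,M^{2/3}\})$, accuracy $\epsilon$ takes $O((1+M^{2/3}/A)L\Delta/\epsilon)$ rounds. The probabilities in (1) are reliable once $A\ge\log_2(8T)$, and the schedule then violates no hypothesis of Theorem 4.5 except the sign. For $A\asymp M^{2/3}$, it needs $O(L\Delta/\epsilon)$ rounds, against $\tilde\Omega(M^{1/3}L\Delta/\epsilon)$ for nonnegative rates.

## 5. Conclusions

The factor $M/A$ in FedAMD is tight for its published settings and, up to logarithms, for all nonnegative learning rates with reliable probabilities. Negative learning rates reduce it to $1+M^{2/3}/A$. Our lower bounds do not cover random or data-dependent learning rates. For signed schedules, the best exponent of $M$ remains between $1/2$ and $2/3$.

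## A. Useful Lemmas

**Normalization.** In Appendices A–D, clients are identical, gradients are exact and $\gamma_t\ge0$. We build a direct sum $G$ of $N$ blocks. Each block is $L_0$-smooth with initial gap at most $\Delta_0$, where $L_0,\Delta_0$ are universal. For a small universal $c_0\le\min\{1/4,1/L_0\}$, let
$$F(x)=c_0L\ell^2G(x/\ell),\qquad \ell^2=\frac{\Delta}{c_0LN\Delta_0}.$$
Then $F$ is $L$-smooth with gap at most $\Delta$. In the variable $x/\ell$, FedAMD runs separately on each block $f$, with local rate $\eta=c_0L\eta_l$ and steps $h_t=c_0L\gamma_t$. Writing $x_t^f$ for the iterate of block $f$,
$$\mathbb E\|\nabla F(x_t)\|^2=\frac{c_0L\Delta}{N\Delta_0}\sum_f\mathbb E\|\nabla f(x^f_t)\|^2. \tag{2}$$

We drop the superscript and set
$$\kappa=K\eta\le c_0,\qquad\bar h_t=(1-p_t^A)h_t,\qquad H_{j,k}=\sum_{j\le t<k}\bar h_t.$$
We call $-\nabla f$ the *force* and the average $w_t=-\tilde g_t$ of the cached forces the *momentum*. Then $x_{t+1}=x_t+\chi_th_td_t$, where $\kappa d_t$ is a miner's displacement. Let $\mathcal F_t$ be the history before round $t$.

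**Lemma A.1.** *Suppose that, in some norm, the force is $L_1$-Lipschitz within distance $2\kappa|w_t|$ of $x_t$, and $2\kappa L_1\le\xi\le1$. Then all local iterates stay within that distance. Each local direction, and hence $d_t$, is within $\xi|w_t|$ of $w_t$. On a coordinate with force $-\lambda x$, we have $d_t=q(\lambda)w_t$, where $q(\lambda)=\frac1K\sum_{k<K}(1-\eta\lambda)^k$.*

*Proof.* If $|x_{t,k}-x_t|\le2k\eta|w_t|$, the next direction differs from $w_t$ by at most $2\kappa L_1|w_t|$. This gives the same bound for $k+1$. In the linear case, the $k$-th direction is $(1-\eta\lambda)^kw_t$. ∎

An interval of rounds $[j,k)$ is a **$D$-pause** if $\Theta_{j,k}\ge D$ and $H_{j,k-1}\le1/D$. A $D$-pause is also a $D'$-pause for every $D'\le D$.

**Lemma A.2.** *Suppose that $[s,t)$ contains no $D$-pause.*

*(a) We have $\Theta_{s,t}\le D\big(1+\sum_{s\le k<t}\min\{D\bar h_k,1\}\big)$.*

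*(b) If $m_k\ge0$ and $m_{k+1}\le m_k/(1+\bar h_km_k)+\alpha_k$ for all $k$, then $m_t\le m_s+3D$.*

*Proof.* (a) Split $[s,t)$ greedily into maximal intervals $[j,k)$ with $H_{j,k-1}\le1/D$. Each has $\Theta_{j,k}<D$. Each but the last has $H_{j,k}>1/D$, so it contributes at least $1$ to the sum.

(b) Assume $s<t$. The map $m\mapsto m/(1+hm)$ is increasing and 1-Lipschitz on $[0,\infty)$. Induction gives
$$m_t\le\frac{m_j}{1+H_{j,t}m_j}+\Theta_{j,t}\qquad(s\le j\le t).$$
Take the least $j\ge s$ with $H_{j,t-1}\le1/D$, so that $\Theta_{j,t}<D$. If $j=s$, we are done. Otherwise apply the inequality at $j-1$, using $H_{j-1,t}>1/D$ and $\alpha_{j-1}<D$. ∎

**Lemma A.3.** *If $\Theta_{j,k}\ge D$ and $\frac1{2M}\le D\le1$, then with probability at least $1/20$, at least $MD/4$ distinct clients are anchors during $[j,k)$.*

*Proof.* Their number $X$ has mean at least $M(1-e^{-D})\ge MD/2\ge1/4$. Two given clients both avoid $B_t$ with probability at most $(1-\alpha_t)^2$. Hence the indicators forming $X$ have nonpositive covariances, and $\operatorname{Var}X\le\mathbb EX$. The Paley–Zygmund inequality gives $\Pr(X>\mathbb EX/2)\ge\frac14\cdot\frac15$. ∎

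On a coordinate with force $-\lambda x$, the expected position and momentum follow
$$X_{k+1}=X_k+\bar h_kq(\lambda)w_k,\qquad w_{k+1}=(1-\alpha_k)w_k-\alpha_k\lambda X_k. \tag{3}$$
For $j\le t$, write $X_t=P(\lambda)X_j+Q(\lambda)w_j$. The polynomials $P,Q$ have degree at most $KT$. Fix $\xi\in(0,1]$ and let $J=[3\xi/8,5\xi/8]$.

**Lemma A.4.** *Suppose that $\Theta_{j,t}\le1/16$ and $[j,t)$ contains no $4D$-pause. For all $u\ge0$ and $w>0$,*
$$\frac1{|J|}\int_J\big(P^2+(uP+wQ)^2\big)\,d\lambda\ge c_\xi\frac{w}{w+D},$$
*where $c_\xi>0$ depends only on $\xi$.*

*Proof.* Run (3) from $X_j=u+\mathrm i$ and $w_j=w$. For real $\lambda$, the integrand is $|X_t|^2$. Put $m_k=qw_k/X_k$ and $\nu=-\lambda q$. Then $X_{k+1}=(1+\bar h_km_k)X_k$ and
$$m_{k+1}=\frac{(1-\alpha_k)m_k+\alpha_k\nu}{1+\bar h_km_k}. \tag{4}$$

*An invariant cone.* For $\nu\notin(-\infty,0]$, let $\mathcal C(\nu)$ be the convex cone generated by $1$ and $\nu$. If $m\in\mathcal C(\nu)$ and $h\ge0$, then $1+hm$ is nonzero, with argument between $0$ and $\arg m$. Hence $m/(1+hm)$ and $\nu/(1+hm)$ lie in $\mathcal C(\nu)$. So (4) preserves this cone.

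Let $\mathcal H=\{|\lambda-\xi/2|\le\xi/4,\ \operatorname{Im}\lambda\ge0\}$. On $\mathcal H$ we have $\arg\lambda\le\pi/6$ and $1/2\le|q|\le2$. Every term of $q$ has argument in $[-2\kappa\operatorname{Im}\lambda,0]$, so $\arg q\in[-\frac12\arg\lambda,0]$. For $\operatorname{Im}\lambda>0$, it follows that
$$\arg\nu\in[-\pi+\tfrac12\arg\lambda,\,-\tfrac{5\pi}6],\qquad\arg m_j\in[-\tfrac{7\pi}{12},0].$$
Thus $m_j\in\mathcal C(\nu)$, which gives $X_t\ne0$ and $-\operatorname{Im}m_t\ge0$.

*Boundary values.* For real $\lambda\in\mathcal H$, each round multiplies $\operatorname{Im}(X_k\overline{w_k})$ by the determinant $1-\alpha_k+\alpha_k\bar h_k\lambda q\ge1-\alpha_k$. This quantity starts at $w$, so $X_t\ne0$ and
$$-\operatorname{Im}m_t=\frac{q\operatorname{Im}(X_t\overline{w_t})}{|X_t|^2}\ge\frac{w}{4|X_t|^2}.$$
Hence $-\operatorname{Im}m_t$ is nonnegative and continuous on $\mathcal H$, and harmonic inside. Harmonic measure from $\lambda_*=\xi/2+\mathrm i\xi/8$ has density at least $c/|J|$ on $J$. Therefore
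$$\frac1{|J|}\int_J\frac{w}{|X_t|^2}\,d\lambda\le C|m_t(\lambda_*)|. \tag{5}$$

*The value at $\lambda_*$.* The point $\nu_*=\nu(\lambda_*)$ lies in a compact subset of the open lower half-plane that depends only on $\xi$. So $m_j(\lambda_*)=r_1+r_2\nu_*$ with $r_1,r_2\ge0$ and $r_1+r_2\le C_\xi w$.

For $\nu\notin(-\infty,0]$, let $E(\nu)$ be the value at time $t$ of (4) started from $r_1+r_2\nu$. It is holomorphic and lies in $\mathcal C(\nu)$. Thus $E(\nu)/\sqrt\nu$ has nonnegative real part and is real at $\nu=1$.

A holomorphic $g$ on the unit disc with $\operatorname{Re}g\ge0$ and $g(0)$ real satisfies $|g(z)|\le g(0)\frac{1+|z|}{1-|z|}$. After mapping the slit plane conformally to the disc, this gives
$$|m_t(\lambda_*)|=|E(\nu_*)|\le C_\xi E(1)\le C_\xi(r_1+r_2+12D).$$
The last step is Lemma A.2(b). Combining this with (5) and Jensen's inequality proves the lemma. ∎

## B. Preliminary for the Lower Bounds

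### B.1. The Block

Let $\lambda_1,\dots,\lambda_n$ and $\pi_1,\dots,\pi_n$ be the Gauss–Legendre nodes and weights for the uniform distribution on $J$, with $n=KT+1$. The weights are positive and sum to one, and the rule is exact for the integrand of Lemma A.4.

Equip $\mathbb R^n$ with the inner product $\sum_j\pi_ju_jy_j$. This space is isometric to Euclidean space, and FedAMD commutes with isometries. Write
$$\bar u=\sum_j\pi_ju_j,\qquad U(u,y)=\tfrac12\sum_j\pi_j\lambda_j(u_j^2+y_j^2).$$
Then $\nabla\bar u=\mathbf 1$, and $U$ exerts the force $-\lambda_ju_j$ on $u_j$ and $-\lambda_jy_j$ on $y_j$.

A block has variable $x=(z,u,y,u',y')\in\mathbb R\times(\mathbb R^n)^4$ and parameters $\delta\in[0,1]$, $z_0\in[-1,1]$. Let $\phi(r)=\delta+\min\{r_+,4\}$ and $\Phi(r)=\int_0^r\phi$. Fix a smooth bounded nonincreasing $V$ with bounded derivatives and $V'=-1$ on $[6,7]$. Define
$$\begin{aligned}
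f_0&=C_0-3\Phi\big((z+\bar u+\bar u')/3\big),\\
f_1&=C_1-z-\bar u'+U(u,y),\\
f_2&=V(z)+U(u,y)+U(u',y').
\end{aligned}$$
Choose universal $C_0,C_1$ so that $f_0\ge f_1\ge f_2$ on the box $|x|_\infty\le32$.

Let $\psi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. The block is
$$f=f_2+\psi(\|x\|-100)\big[\psi(z-4)(f_0-f_1)+\psi(z-6)(f_1-f_2)\big].$$
In the box, the first cutoff equals $1$. There $f=f_0$ for $z\le4$ and $f=f_1$ for $5\le z\le6$. On the whole half-space $z\ge7$, we have $f=f_2$.

The *ramp* is the line of points $(z,z\mathbf 1,\mathbf 1,z\mathbf 1,\mathbf 1)$. The block starts on it at $z=z_0$.

The difference $f-f_2$ is supported in a fixed ball. On that ball, its factors have universally bounded values, gradients and gradient Lipschitz constants. This gives the constants $L_0$ and $\Delta_0$. In the box, the force is also universally bounded and Lipschitz in $|\cdot|_\infty$, by the formulas above and $\|x\|\le\sqrt5|x|_\infty$.

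None of these constants depends on $\xi$. We first fix a sufficiently small universal $\xi\le1/600$. We then take $c_0$ small enough that Lemma A.1 applies with this $\xi$ and that local iterates move by at most $1$ in $|\cdot|_\infty$ whenever all cached forces come from the box.

### B.2. The Trajectory of a Block

Let $t_1$ be the first time with $z>3$. Superscripts on $w$ and $d$ indicate coordinates.

**Lemma B.1.** *On every sample path, the following hold.*

*(a) The coordinate $z$ is nondecreasing, also along local steps, and all cached $z$-forces are nonnegative.*

*(b) Up to time $t_1$, the block is on the ramp, $w^z$ is nondecreasing, and $w=w^z(1,\mathbf 1,0,\mathbf 1,0)$.*

*(c) While $z\le7$, we have $w^z/2\le d^z\le2w^z$. While $3<z\le7$, the $z$-force is at least $1$, the entries of $u,u'$ lie in $[0,31]$, and those of $y,y'$ lie in $[1/2,2]$.*

*(d) Once $z>5$, the force on $(u,y)$ is that of $U$ at all later global and local iterates. The same holds for $(u',y')$ once $z>7$.*

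*Proof.* On the ramp with $-1\le z\le4$, the force is $\phi(z)(1,\mathbf 1,0,\mathbf 1,0)$. Since $\phi$ is nonnegative and nondecreasing, Lemma A.1 gives the claims up to $t_1$.

Consider the region described in (c). Each $f_k$ that enters $f$ there has $z$-force at least $1$. The derivatives of the cutoffs add a nonnegative amount because $f_0\ge f_1\ge f_2$. The forces on the entries of $u,u'$ lie in $[-32\xi,5]$, and those on $y,y'$ lie in $[-32\xi,32\xi]$.

So, as long as all cached forces come from this region or from the ramp with $z\le3$,
$$-32\xi w^z\le w^{u_j}\le5w^z,\qquad|w^{y_j}|\le32\xi w^z.$$
Lemma A.1 then gives $|d^z-w^z|\le5\xi w^z$ and
$$-74\xi d^z\le d^{u_j}\le6d^z,\qquad|d^{y_j}|\le74\xi d^z.$$
The same bounds hold for $u',y'$ and for each local direction. From $t_1$ on, $z$ can grow by at most $4$ without exceeding $7$. Induction therefore proves (c).

For $z\ge7$, the function is separable. Lemma A.1, applied to $z$ alone, shows that $z$ does not decrease. This completes (a), and (d) follows from the definition of $f$. ∎

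For the next lemma, assume that each round has $h_k\le1$, or $p_k=1$, or $p_k^A\le1/2$. This holds for balanced schedules and for reliable ones. It implies
$$\min\{r\bar h_k,1\}\le2\,\mathbb E\min\{r\chi_kh_k,1\}\qquad(0\le r\le1). \tag{6}$$

**Lemma B.2.** *Let $[s,s')$ be a $D$-pause with $D\ge\frac1{2M}$ and $s'\le t$. Suppose that $\Theta_{s,t}\le1/16$ and $[s,t)$ contains no $4D$-pause. On the event $z_s\in[1/2,1]$,*
$$\mathbb E\big[\|\nabla f(x_t)\|^2\mid\mathcal F_s\big]\ge c.$$
*Moreover, a block with $z_0=1$ has $\mathbb E\|\nabla f(x_t)\|^2\ge c$ whenever $\Theta_{0,t}\le1/16$.*

*Proof.* If $t_1>t$, then $z_t\in[1/2,3]$ and the gradient norm is at least $1/2$. Otherwise put $W=w^z_{t_1}$.

*Step 1: the block gains momentum.* By Lemma A.3 and Markov's inequality, two events hold together with probability at least $1/40$. At least $MD/4$ clients are refreshed in $[s,s')$, and $\sum_{s\le k<s'-1}\chi_kh_k\le40/D$. Suppose that both hold and $t_1\le t$.

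- If $t_1<s'$, then $2<z_{t_1}-z_s\le2W\cdot40/D$.
- If $t_1\ge s'$, each refreshed entry is at least $1/2$, so $W\ge D/8$.

In both cases $W\ge D/40$. For the block with $z_0=1$, we have $W\ge1$ and may take $D=1/16$. It therefore suffices to prove the bound conditionally on $\mathcal F_{t_1}$, when $t_1\le t$ and $W\ge D/40$.

*Step 2: the cache changes little while $3<z\le5$.* Define
$$\mathcal T=\Big\{k\in[t_1,t):\sum_{t_1\le i<k}\chi_ih_i\le8/W\Big\},\qquad I=\sum_{k\in\mathcal T}\frac{|B_k|}M.$$
The set $\mathcal T$ is an interval, and $\{k\in\mathcal T\}\in\mathcal F_k$. Lemma A.2(a) and (6) give
$$\mathbb EI\le4D\Big(1+2\,\mathbb E\sum_{k\in\mathcal T}\min\{4D\chi_kh_k,1\}\Big)\le4D\Big(3+\frac{64D}W\Big).$$
Hence $I\le C_2W$ with probability at least $7/8$, where $C_2$ does not depend on $\xi$.

The clients refreshed during $[t_1,t)$ carry an expected share of at most $1/16$ of $W$. With probability at least $7/8$, the other clients therefore carry at least $W/2$.

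Suppose that both events hold. Then $d^z\ge W/4$ while $z\le5$. So every $k\in[t_1,t)$ with $z_k\le5$ belongs to $\mathcal T$.

Let $t_2$ be the smaller of $t$ and the first time with $z>5$. At each time in $[t_1,t_2]$, the momentum has two parts. The first is a ramp vector whose $z$-entry lies in $[W/2,W]$. The second consists of newer forces, with total weight at most $C_2W$. Since $\xi$ is small, one of the following holds at $t_2$.

(i) $z\le5$. Then $t_2=t$ and the gradient norm is at least $1$.

(ii) $5<z\le7$. Then $W/4\le w^{u_j}\le(1+5C_2)W$ and $|w^{y_j}|\le32\xi C_2W$ for every $j$. By Lemma B.1(c), each matrix
$$\begin{pmatrix}u_j&w^{u_j}/W\\y_j&w^{y_j}/W\end{pmatrix}$$
has bounded entries and determinant at most $-1/16$. Its least singular value is thus at least $c$.

(iii) $z>7$. All earlier global and local iterates had $z\le6$. There the force on $u'$ is a nonnegative multiple of $\mathbf 1$, and the force on $y'$ is zero. Hence
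$$u'=\hat u\mathbf 1,\qquad w^{u'}=\hat w\mathbf 1,\qquad y'=\mathbf 1,\qquad w^{y'}=0,\qquad\hat w\ge W/2.$$
Also $\hat u\ge0$. This is clear if $t_2=t_1$. Otherwise $u'\ge0$ before the last step, and that step has $d^{u'_j}\ge W/2-C\xi W\ge0$.

*Step 3: the oscillators keep the gradient large.* The event that the state at $t_2$ has one of these three forms lies in $\mathcal F_{t_2}$ and has probability at least $3/4$. Condition on $\mathcal F_{t_2}$. Case (i) needs nothing more.

In the other two cases, Lemma B.1(d) shows that the conditional means of the relevant coordinates follow (3) on $[t_2,t)$. Jensen's inequality bounds the expected squared gradient norm from below by
$$c\xi^2\sum_j\pi_j\big(P^2+W^2Q^2\big)(\lambda_j)\quad\text{in case (ii)},$$
and by
$$c\xi^2\sum_j\pi_j\big(P^2+(\hat uP+\hat wQ)^2\big)(\lambda_j)\quad\text{in case (iii)}.$$
The quadrature is exact and $W\ge D/40$. By Lemma A.4, both expressions are at least a universal constant. ∎

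### B.3. Motion on the Ramp

Let $Y_{j,k}$ be the position at time $k$ of the one-dimensional process with force $Y$, started at time $j$ with its position and all cached forces equal to $1$. Its step is $\chi_kh_kq(-1)w_k$, where $1\le q(-1)\le2$.

Its position and momentum are nondecreasing, and no cached force exceeds the position. For fixed sampling, its dynamics are linear and preserve the entrywise order of states. A block with $\delta=0$ and $z_0>0$ has $z_k=z_0Y_{0,k}$ until $z$ exceeds $3$.

## C. Proof under Balanced Schedules

*Proof of Theorem 4.3.* Replace $\rho$ by $c_0\rho$. Then $|H_{j,k}-\rho\Theta_{j,k}|\le1$ and $h_k\le1/2$. Put $\omega=\max\{1,\sqrt\rho\}\le M$ and $Z_k=\log_2Y_{0,k}$. Each increment of $Z$ lies in $[0,1]$.

The quantity $\mathbb E(Y_{0,k}+\omega w_k)$ starts at $1+\omega$. In round $k$, it grows by a factor of at most $1+\omega\alpha_k+2\bar h_k/\omega$. Jensen's inequality gives $\mathbb EZ_T\le C\omega(1+\Theta_{0,T})$. We can therefore choose an integer $n_*=O(\omega(1+\Theta_{0,T}))$ with
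$$\Pr(Z_T\le n_*-1)\ge1/2.$$

Take the blocks with $\delta=0$ and $z_0=2^{-i}$ for $0\le i\le n_*$, together with $n_*$ extra copies of the block with $z_0=1$. By (2), it suffices to show that their expected squared gradient norms sum to at least $c\omega$ at each time $t$. Let $\omega_0$ be a large universal constant.

If $\omega\le\omega_0$, then with probability at least $1/2$, the block $i=\lceil Z_t\rceil$ is present and has $z_t\in[1/2,1]$. This suffices. If $\Theta_{0,t}\le1/16$, the extra copies suffice by Lemma B.2.

In the remaining case, $\rho=\omega^2$ and $\alpha_k\le2/\omega^2$. Put $D=1/(2\omega)$. For any $s$, the shortest interval $[s,s')$ with $\Theta_{s,s'}\ge D$ satisfies
$$\Theta_{s,s'}\le1/\omega,\qquad H_{s,s'-1}\le\omega/2+1\le1/D,\qquad H_{s,s'}\ge\omega/4.$$
In particular, it is a $D$-pause. There is no $4D$-pause, since $\Theta_{j,k}\ge4D$ implies $H_{j,k-1}\ge2\omega-2>1/(4D)$.

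Let $s_0$ be the first time with $\Theta_{s_0,t}\le1/16$. From $s_0$, lay such shortest intervals end to end, with endpoints $s_0<\dots<s_r\le t$ and $r$ maximal. Since $\Theta_{s_0,t}\ge1/32$, we have $r\ge\omega/32-1$.

Fix $l\le r-3$ and condition on $\mathcal F_{s_l}$. By Lemma A.3, with probability at least $1/20$, the momentum of $Y$ at $s_{l+1}$ is at least $DY_{0,s_l}/4$. Independently, Chebyshev's inequality shows that the sum of $\chi_kh_k$ over $[s_{l+1},s_{l+2})$ is at least $\omega/8$ with probability at least $1/2$. Together these give $Y_{0,s_{l+2}}\ge\frac{65}{64}Y_{0,s_l}$. Hence
$$\mathbb E\big[\min\{Z_{s_{l+2}},n_*\}-\min\{Z_{s_l},n_*\}\big]\ge c.$$

Sum over even $l$. In expectation, $Z$ first reaches at least $c\omega-2\ge c\omega/2$ integers $i\le n_*-1$ during $(s_0,s_{r-1}]$. When it first reaches $i$, block $i+1$ has $z\in[1/2,1]$. The $D$-pause starting at that time ends by $t$. Applying Lemma B.2 to each such block and time gives a total of at least $c\omega$. ∎

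## D. Proof under Arbitrary Nonnegative Learning Rates

Set $h_k=0$ whenever $p_k=1$, which does not change the algorithm. Let $\Gamma=2+\sum_kh_k$. We first show that a block can be placed on its ramp at any chosen time.

**Lemma D.1.** *Let $\{p_t\}$ be reliable. For every $s\le T$, there are $O(\log\Gamma)$ blocks such that, with probability at least $1/8$, one of them has $z_s\in[1/2,1]$.*

*Proof.* Consider the process with the same anchor sets but with every $\chi_k$ replaced by $1$. It agrees with the true process with probability at least $7/8$. So it suffices to obtain probability $1/4$ for this process. Let $Y_*=4\Gamma$.

If $\Pr(Y_{0,s}>Y_*)\le1/2$, take $\delta=0$ and $z_0=2^{-i}$ for $0\le i\le\lceil\log_2Y_*\rceil$.

Otherwise, let $j<s$ be the largest index with $\Pr(Y_{j,s}>Y_*)>1/2$. Let $k>j$ be the first time with $Y_{j,k}>Y_*$. At that time, the position and all cached forces are at most $2\Gamma Y_*$. On $\{k\le s\}$, order preservation gives
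$$Y_{j,s}\le2\Gamma Y_*\,Y_{k,s}.$$
By the choice of $j$ and the independence of rounds, $Y_{k,s}\le Y_*$ has conditional probability at least $1/2$. Therefore
$$\Pr(Y_*<Y_{j,s}\le Y_*^3)\ge1/4. \tag{7}$$

It remains to start the growth at time $j$. Consider the force $1+z_+$ with the momentum held at $1$, starting from $-r$. The position at time $j$ is deterministic and continuous in $r$. It is nonnegative for $r=0$ and negative for $r=2\Gamma$. Choose $r$ so that it is zero.

All earlier positions are then nonpositive, so every refresh before time $j$ does leave the momentum at $1$. From time $j$ on, $1+z_k=Y_{j,k}$. By homogeneity, the block with parameters $\delta\le1/(2\Gamma)$ and $z_0=-\delta r$ has $z_k=\delta(Y_{j,k}-1)$ until $z$ exceeds $3$. Take all dyadic $\delta\in[1/(2Y_*^3),1/(2\Gamma)]$ and apply (7). ∎

*Proof of Theorem 4.5.* For each integer $0\le l\le32\Theta_{0,T}$, let $s_l$ be the first time with $\Theta_{0,s_l}\ge l/32$. For each $l$ and each $D=2^i/M\le1$ with $i\ge0$, consider the $D$-pauses that start at or after $s_l$. If there are any, choose one that ends first, and include the blocks of Lemma D.1 for its starting time. Also include one block with $z_0=1$. The number of blocks is
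$$N=O\big((1+\Theta_{0,T})\log M\log\Gamma\big).$$

Fix $t\le T$. If $\Theta_{0,t}=0$, the block with $z_0=1$ contributes at least $c$ to the sum in (2).

Otherwise, take the largest $l$ with $\Theta_{0,s_l}<\Theta_{0,t}$. Since $\alpha_k\le1/32$, we have $0<\Theta_{s_l,t}\le1/16$. By reliability, some round of $[s_l,t)$ has $\alpha_k\ge1/M$. That round alone is a $1/M$-pause.

Let $D=2^i/M$ be the largest such value for which $[s_l,t)$ contains a $D$-pause. The pause chosen for $(l,D)$ ends by $t$, and $[s_l,t)$ contains no $4D$-pause. By Lemmas D.1 and B.2, its blocks contribute at least $c/8$ in total.

Thus the sum in (2) is at least a constant for every $t$, and the theorem follows from the bound on $N$. ∎

## E. Proof under Signed Learning Rates

*Proof of Theorem 4.7.* Let $a=\alpha M=A/2\ge2$. Fix $k$ and condition on $\mathcal F_{2k}$. Write $x=x_{2k}$, $g=\tilde g_{2k}$ and $B=B_{2k}$. By (1), $x_{2k+2}=x-\gamma e$, where
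$$e=g+\frac1a\sum_{i\in B}\big(v^{(i)}_{2k+1}-v^{(i)}_{2k}\big)+\frac{1-\alpha}\alpha\Big(1-\frac{\chi_{2k}}{1-2^{-A}}\Big)g.$$
Hence $\mathbb Ee=\nabla F(x)$.

The indicators of $i\in B$ have mean $\alpha$ and a common pairwise covariance in $[-\alpha^2,0]$. For fixed vectors $r_i$, it follows that
$$\operatorname{Var}\Big(\sum_{i\in B}r_i\Big)\le\alpha\sum_i\|r_i\|^2. \tag{8}$$

Let $S=\frac1M\sum_i\|\nabla F_i(x)-v^{(i)}_{2k}\|^2$. Since $2^{-A}\le M^{-2}$, the last term of $e$ has variance at most
$$2\|g\|^2/a^2\le2\big(\|\nabla F(x)\|^2+S\big)/a.$$
Fresh gradient noise adds at most $\sigma^2/(ab)$ to the variance. With (8), we obtain
$$\mathbb E\|e\|^2\le3\|\nabla F(x)\|^2+\frac{6S}a+\frac{\sigma^2}{ab}.$$

Let $o_i$ be the point at which $v^{(i)}_{2k}$ was computed. Taking full expectations, define
$$R_k=\frac1M\sum_i\mathbb E\|x-o_i\|^2,\qquad N_k=\mathbb E\|\nabla F(x)\|^2,\qquad E_k=\mathbb E\|e\|^2.$$
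Since $\mathbb ES\le2L^2R_k+2\sigma^2/b$,
$$E_k\le3N_k+\frac{12L^2R_k}a+\frac{13\sigma^2}{ab}. \tag{9}$$

Put $\zeta=\frac1M\sum_{i\notin B}(x-o_i)$ and let $\bar\zeta$ be its conditional mean. Then $\mathbb E\|\bar\zeta\|^2\le R_k$, and (8) gives $\mathbb E\|\zeta-\bar\zeta\|^2\le\alpha R_k/M$. Expanding the square and using Young's inequality,
$$\begin{aligned}
R_{k+1}&=(1-\alpha)R_k-2\gamma\mathbb E\langle\nabla F(x),\bar\zeta\rangle-2\gamma\mathbb E\langle e,\zeta-\bar\zeta\rangle+\gamma^2E_k\\
&\le\Big(1-\frac\alpha2\Big)R_k+\frac{4\gamma^2}\alpha N_k+2\gamma^2E_k.
\end{aligned}$$

Let $\beta=48L^3\gamma^2/(a\alpha)$ and $\Psi_k=\mathbb EF(x_{2k})-F_*+\beta R_k$. The choice of $\gamma$ gives
$$\beta\le L/4,\qquad4\beta\gamma/\alpha\le1/9,\qquad3L\gamma\le1/4.$$
Smoothness gives $\mathbb EF(x_{2k+2})\le\mathbb EF(x_{2k})-\gamma N_k+\frac{L\gamma^2}2E_k$. Combining these inequalities with (9),
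$$\Psi_{k+1}\le\Psi_k-\frac\gamma2N_k-\frac{\alpha\beta}4R_k+\frac{13L\gamma^2\sigma^2}{ab}.$$

Since $\Psi_0\le\Delta$ and $\Psi_n\ge0$, summing over $k<n$ proves the first claim. Under the PL condition with $\sigma=0$, the same inequality gives $\Psi_{k+1}\le(1-\min\{\mu\gamma,\alpha/4\})\Psi_k$, which proves the second. ∎
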